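\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,xspace,enumitem,float}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assume}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{tv}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\aldrift}{\textsc{ALDrIFT}\xspace}
\newcommand{\clipift}{\textsc{ClipIFT}\xspace}
\newcommand{\Clip}{\mathsf{Clip}}
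\newcommand{\Quant}{\mathsf{Quantile}}

\title{A Sharp Learnability Threshold for\\ Optimization over Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from $p_T(s)\propto\cL(s)e^{-Td(s)}$, where $\cL$ is a generative prior and the cost $d(s)\in[0,D]$ is available only through evaluations. Awasthi, Gollapudi, Kumar, and Munagala showed that $O(m^3TD)$ evaluations suffice given a \emph{coarse learner}, which from $m$ samples of any tempered target covers all but an exponentially small fraction of that target within a polynomial factor $K$.

We determine how accurate the learner has to be. Suppose it leaves at most $\eps$ of the mass uncovered, except with probability $\delta$. The threshold is $\delta=(1-\eps)^m$. Any inverse-polynomial margin below it allows sampling to total variation error $\eps$ with polynomially many evaluations, whereas at the threshold $\Omega(e^{TD})$ evaluations can be necessary. In particular, an expected uncovered mass of $c/(m+1)$ suffices for every $c<1/e$, and the constant $1/e$ cannot be raised.

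At a constant margin, and with $\eps=O(1/m)$, our algorithm makes $O(Km\,TD\log(TD))$ evaluations. Moreover, $TD$ can be replaced by the free energy of the target, so the cost may be unbounded. Near the threshold, a lower bound matches the dependence on $K$, $m$, $\eps$, $TD$, and the margin up to one logarithmic factor. As an application, we sharpen the known guarantee for sampling with non-convex costs that have a quadratic envelope.
\end{abstract}

\section{Introduction}

In model-based optimization (MBO), one alternates between drawing candidates from a generative model and refitting the model to the candidates that score well. The cross-entropy method \citep{rubinstein} and model reference adaptive search \citep{hu} are the classical examples. The danger in any such loop is that a region lost by one fit is absent from the data for the next, even if it is the region that matters in the end. A finite-sample theory must therefore say how much a single fit is allowed to lose. This paper gives a sharp answer in the framework of \citet{awasthi}.

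\subsection{MBO with an Imperfect Learner}

Given a prior $\cL$ and evaluation access to a cost $d\in[0,D]$, the task is to sample from $p_T\propto\cL e^{-Td}$. This distribution favors solutions that are both cheap and likely under the prior. Rejection sampling from $\cL$ can take about $e^{TD}$ evaluations. To do better, one moves through the targets $p_\tau\propto\cL e^{-\tau d}$ for $0\le\tau\le T$, and learns a proposal for each.

\medskip\noindent{\bf Coarse Learnability and \aldrift.}
\citet{awasthi} assume that for every sufficiently large $K\ge\poly(T,D)$ and all $\eps,\delta\in(0,1)$, there is a sample size $m=\poly(K/\delta,\ln(1/\eps))$ with the following property. At each $\tau\in[0,T]$, the model $q$ fitted to $m$ samples from any distribution $\hat p$ satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\Pr_{s\sim p_\tau}\bigl[p_\tau(s)>Kq(s)\bigr]\le O\bigl(\tv(\hat p,p_\tau)\bigr)+\eps .
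\end{equation}
Their main theorem states that an algorithm called \aldrift then approximates $p_T$ with $O(m^3TD)$ evaluations. To our knowledge, this is the best general guarantee for the problem. Its proof bounds the final error by $e^{O(TD)}\eps$, so $\eps$ has to be exponentially small. This is far beyond the usual rates of statistical learning. They argue that such a tail bound is needed, because a learner with polynomial error could drop the optimal region while that region is still rare.

\medskip\noindent{\bf The Threshold.}
We show that this objection applies up to an exact boundary and no further. The probability that $m$ samples all miss a set of mass $\eps$ is $(1-\eps)^m$. Our assumption is that the learner fails slightly less often than this:
\begin{equation}\label{eq:margin}
\delta\le e^{-\gamma}(1-\eps)^m\qquad\text{for some \emph{margin} }\gamma>0 .
\end{equation}
We need this for a single tuple $(K,m,\eps,\delta)$, and only when the training data come from $p_\tau$ itself. Under~\eqref{eq:margin} with $\gamma\le1$ and $\eps\le 1/2$, our algorithm \clipift reaches total variation error $\eps$ with
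\begin{equation}\label{eq:headline}
\widetilde O\left(\frac{Km\,(1+F)}{\gamma^2}\Bigl(1+\frac{m\eps}{\gamma}\Bigr)\right)
\end{equation}
evaluations (Theorem~\ref{thm:main}). Here $F=-\ln\E_{\cL}[e^{-Td}]\le TD$ is the \emph{free energy}, and $\widetilde O$ hides a single logarithm. Every rate $\eps=o(1/m)$ at constant confidence satisfies~\eqref{eq:margin} for large $m$.

\medskip\noindent{\bf Matching Lower Bounds.}
At $\gamma=0$, there are instances on which a learner that merely memorizes its sample satisfies~\eqref{eq:margin}, and every algorithm needs $\Omega(e^{TD})$ evaluations (Theorem~\ref{thm:threshold}). For $0<\gamma\le1/4$, the expression in~\eqref{eq:headline} is also a lower bound, provided $K$ exceeds a small constant, $\eps\le 1/4$, and the parameters are subexponential in $TD$ (Theorem~\ref{thm:tight}). Thus, at constant $\delta$, the cost diverges as the inverse cube of the distance to the threshold. The error $\eps$ is optimal as well (Proposition~\ref{prop:accuracy}).

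\medskip\noindent{\bf Summary of Contributions.}
Relative to the main theorem of \citet{awasthi}, we obtain the following.
\begin{itemize}[itemsep=2pt]
\item {\bf Weaker Assumption:} Exponentially small coverage error is replaced by the sharp condition~\eqref{eq:margin}. Robustness to the training distribution and an upper bound on $d$ are no longer required. Section~\ref{sec:evidence} gives examples of learners that qualify.
\item {\bf Fewer Evaluations:} With the same learner, for which $K=m^\beta$ with $\beta<1$, the count falls from $O(m^3TD)$ to $\widetilde O(m^{1+\beta}(1+F))$.
\item {\bf No Error Amplification:} The error falls from $e^{O(TD)}\eps$ to $\eps$. The samples are exact when $\eps=0$.
\item {\bf Optimality:} Section~\ref{sec:lower} proves a lower bound corresponding to each of these three improvements.
\item {\bf Non-Convex Optimization:} For costs with a quadratic envelope, the general theorem with $m=1$ improves on their specialized analysis. In fixed dimension, it lowers the dependence on their geometric constant $B$ from $B^7$ to $B^{1+o(1)}$ (Section~\ref{sec:nonconvex}).
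\end{itemize}

\subsection{Related Work}

The problem, the notion of coarse learnability, and the outer loop of annealing, correcting, and refitting are all taken from \citet{awasthi}. Our subroutines also have precedents, listed below. The new parts are the threshold, the argument that resets the error in every round, and the matching bounds.

\paragraph{Tempering with Learned Proposals.}
Refitting a neural proposal along a temperature ladder is common in computational physics and machine learning; see \citet{mcnaughton}, and \citet{nguyen} for a recent method. \citet{ciarella} document its failure on hard instances. These works are mainly empirical. A narrow mode that gains mass abruptly is a well-known obstruction to tempering \citep{woodard}, and our hard instances are of this kind.

\paragraph{Coverage and Rejection Sampling.}
For a fixed proposal, approximate rejection sampling was analyzed by \citet{blockpoly} and \citet{huang25}, and we measure uncovered mass by the divergence used there. \citet{blockshetty} treat unnormalized targets, and \citet{davies} set the rejection cutoff by an empirical quantile, as we do. These results concern one correction step. Our concern is the effect of training on its output many times over.

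\paragraph{Learnability and Missing Mass.}
The quantity $(1-\eps)^m$ underlies the classical $\Omega(\ln(1/\delta)/\eps)$ lower bound for PAC learning \citep{blumer}. \citet{chen} prove that maximum likelihood has uncovered mass $O((\text{complexity}+\ln(1/\delta))/m)$, and they illustrate the second term with a Bernoulli missing-mass example. Our results show that a bound of this form does not by itself support MBO. What decides the matter is the constant in front of $\ln(1/\delta)$.

\paragraph{Adaptive Cooling.}
Our temperature step is a quantile version of the TPA step of Huber and Schott, in the form used for Gibbs distributions by \citet{huber}. That work is given a sampler for every temperature, while we have to build one. The pointwise density bound that we maintain is the familiar warm-start condition from the analysis of random walks \citep{lovasz}.

\paragraph{Post-Training and Test-Time Training.}
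\citet{huang26} give policy optimization methods whose cost is polynomial in the coverage coefficient of the base model. \citet{mousavi} prove lower bounds for outcome rewards in terms of the base model's likelihood. In our setting the coverage coefficient of the prior can be exponential, and the learner supplies the missing structure. \citet{golowich} study learning during sampling in a different oracle model, for strings generated one symbol at a time.

\section{Optimization Framework}\label{sec:model}

Distributions on the solution space $S$ are identified with their densities with respect to a fixed reference measure. The cost is a measurable function $d:S\to[0,\infty)$. A \emph{query} is one evaluation of $d$, and sample complexity is the number of queries. For $\tau\in[0,T]$, define
\[
w_\tau=\cL\,e^{-\tau d},\qquad Z_\tau=\int w_\tau,\qquad p_\tau=\frac{w_\tau}{Z_\tau},\qquad F=\ln\frac1{Z_T}.
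\]
For every $u\ge0$ we have $F\le Tu+\ln(1/\Pr_{\cL}[d\le u])$. So $F\le TD$ when $d\le D$, and $F$ stays bounded as $T\to\infty$ when the prior gives positive mass to solutions of cost zero. Sampling yields optimization through
\begin{equation}\label{eq:opt}
\E_{p_T}[d]\le F/T,
\end{equation}
which holds because $F-T\,\E_{p_T}[d]=\mathrm{KL}(p_T\|\cL)\ge0$.

A \emph{learner} is a possibly randomized map $\cA$ from a temperature $\tau$ and points $s_1,\dots,s_m$ to a distribution $\cA(\tau;s_1,\dots,s_m)$ on $S$. It makes no queries. We keep the access assumption of \citet{awasthi}.

\begin{assume}\label{ass:access}
The prior and every model returned by $\cA$ can be sampled, and their densities can be evaluated.
\end{assume}

For $K\ge1$, the \emph{deficit} of a model $q$ with respect to a target $p$ is the hockey-stick divergence
\[
\cE_K(p\|q)=\int(p-Kq)_+=1-\int\min(p,Kq).
\]
It is convex in $q$, and it is at most $\Pr_{s\sim p}[p(s)>Kq(s)]$, the quantity in~\eqref{eq:old}.

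\section{\clipift: An Algorithm without Error Amplification}\label{sec:alg}

\subsection{Why Errors Compound}

Suppose the current model misses a set of mass $\eps$. Raising $\tau$ by $1/D$ can multiply the mass of that set by nearly $e$. The training data do not contain the set, so~\eqref{eq:old} lets the next model miss it too. Over $TD$ rounds this produces the factor $e^{O(TD)}$.

We charge the bias of the data to the learner's \emph{failure probability} instead of to its error. If the data come from a density $\hat p\le p_\tau/(1-\eps)$, then any event about $m$ samples is at most $(1-\eps)^{-m}$ times as likely as it is under $p_\tau$. Hence the learner reaches its original deficit $\eps$ except with probability $\delta/(1-\eps)^m$, and~\eqref{eq:margin} says that this is less than one. A failure probability, unlike an error, can be reduced by repetition. We cannot tell which repetitions succeeded, since the missed mass is invisible, so we average all of them.

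\subsection{The \clipift Algorithm}

The algorithm uses two subroutines.

\begin{description}
\item[Clipped rejection.] The sampler $\Clip(\tau,q,\lambda)$ draws $s\sim q$, accepts it with probability $\min\{1,\lambda w_\tau(s)/q(s)\}$, and repeats until it accepts. Each trial costs one query. Its acceptance rate and its output density are
\[
\alpha(\lambda)=\int\min(q,\lambda w_\tau),\qquad \hat p=\frac{\min(q,\lambda w_\tau)}{\alpha(\lambda)} .
\]
\item[Empirical quantile.] For a random variable $Y\in(0,\infty]$, the routine $\Quant(Y;\rho,k)$ draws $\lceil2k/\rho\rceil$ independent copies of $Y$ and returns the $k$th smallest.
\end{description}

In Algorithm~\ref{alg:main}, a positive number divided by zero is $\infty$, and all draws use fresh randomness.

\begin{algorithm}
\caption{\clipift: Clipped Iterated Fitting of Targets.}\label{alg:main}
\smallskip
{\bf Input:} $T$; learner parameters $K,m,\eps,\gamma$; failure probability $\eta$.

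Set $\theta\gets\gamma/(2\gamma+4m\eps)$, \ $\bar K\gets6K/\gamma$, \ and $(\tau,q,\lambda)\gets(0,\cL,1)$.

{\bf For} rounds $r=1,2,\dots$, as long as $\tau<T$:

\quad Set $k\gets\lceil6\ln(14r^2/\eta)\rceil$ and $R\gets\lceil6k/\gamma\rceil$. Let $\hat p$ be the output density of $\Clip(\tau,q,\lambda)$.
\begin{enumerate}[nosep,leftmargin=3em]
\item \emph{Step.} $h\gets\min\{T-\tau,\ \Quant(\xi/d(s);\theta,k)\}$, where $s\sim\hat p$ and $\xi\sim\mathrm{Exp}(1)$.
\item \emph{Thin.} Draw points $s\sim\hat p$, keeping each with probability $e^{-hd(s)}$, until $Rm$ are kept. Set $\tau\gets\tau+h$.
\item \emph{Fit.} Split the kept points into $R$ batches of size $m$. Run $\cA(\tau;\cdot)$ on each to get $q_1,\dots,q_R$. Set $q\gets\frac1R\sum_jq_j$.
\item \emph{Calibrate.} $\lambda\gets\Quant\bigl(Uq(s)/w_\tau(s);\,1/(2\bar K),k\bigr)$, where $s\sim q$ and $U\sim\mathrm{Unif}(0,1)$. Abort if $\lambda=\infty$.
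\end{enumerate}
{\bf Return} the sampler $\Clip(T,q,\lambda)$.
\smallskip
\end{algorithm}

\noindent{\bf Remarks.}
The algorithm needs no knowledge of $F$, $D$, or any $Z_\tau$. Step~1 picks the increment so that thinning discards a $\Theta(\theta)$ fraction of the points, unless $T$ is reached first. Step~4 tunes the acceptance rate to $\Theta(1/\bar K)$. Apart from training, the work per query is one draw from a model and $R+1$ density evaluations.

\section{Weak Coarse Learnability and Sample Complexity of \clipift}\label{sec:main}

We can now state the assumption formally.

\begin{assume}[Weak Coarse Learnability]\label{ass:weak}
There are $K\ge1$, $m\ge1$, $\eps\in[0,1/2]$, and a margin $\gamma>0$ such that, for every $\tau\in[0,T]$, the model $q=\cA(\tau;s_1,\dots,s_m)$ fitted to independent samples $s_i\sim p_\tau$ satisfies
\[
\Pr\bigl[\cE_K(p_\tau\|q)>\eps\bigr]\le e^{-\gamma}(1-\eps)^m .
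\]
\end{assume}

The probability is over the samples and the randomness of $\cA$. The learner is allowed to fail most of the time: for $\eps=0$ and small $\gamma$, it need only succeed with probability about $\gamma$. A margin can always be decreased, so we may take $\gamma\le1$.

\begin{theorem}[Proved in Section~\ref{sec:proof}]\label{thm:main}
Suppose Assumptions~\ref{ass:access} and~\ref{ass:weak} hold with $\gamma\le1$. Let $\eta\in(0,1)$ and $\Lambda=(1+F)(1+m\eps/\gamma)$. With probability at least $1-\eta$, \clipift stops after
\[
O\Bigl(\frac{Km}{\gamma^2}\,\Lambda\ln\frac{2\Lambda}{\eta}\Bigr)\ \text{queries}\qquad\text{and}\qquad O\Bigl(\frac{\Lambda}{\gamma}\ln\frac{2\Lambda}{\eta}\Bigr)\ \text{calls to }\cA,
\]
and returns a sampler whose output density $\hat p$ satisfies
\[
\hat p\le\frac{p_T}{1-\eps}\quad\text{pointwise},\qquad\text{and hence}\qquad\tv(\hat p,p_T)\le\eps .
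\]
Each independent sample from $\hat p$ then costs at most $60K/\gamma$ queries in expectation. The implied constants are absolute.
\end{theorem}

The next corollary translates the margin into familiar kinds of learning guarantee. Each hypothesis is required at all $\tau\in[0,T]$, and $K$ may depend on $m$.

\begin{corollary}\label{cor:rates}
Assumption~\ref{ass:weak} holds with a constant margin in each of the following cases.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The bound~\eqref{eq:old} holds for $\hat p=p_\tau$, with $\delta\le1/4$ and $m\eps\le1/2$.
\item $\E[\cE_K(p_\tau\|q)]\le c/(m+1)$ for a constant $c\in(0,1/e)$. Here $\eps=1/(m+1)$.
\item There are $C\ge1$ and a constant $c\in[0,1)$ such that, for all $m$ and $\delta$, the deficit exceeds $(C+c\ln(1/\delta))/m$ with probability at most $\delta$. Here $\eps$ can be made at most any given $\eps_0\in(0,(1-c)/2]$, with $m=O(C/\eps_0)$.
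\end{enumerate}
The sample complexity is $O\bigl(Km(1+F)\ln\frac{2+F}{\eta}\bigr)$ in cases (a) and (b), and $\widetilde O(KC^2(1+F)/\eps_0)$ in case~(c).
\end{corollary}

\begin{proof}
(a) We have $(1-\eps)^m\ge1-m\eps\ge1/2$, so $\gamma=\ln2$ works.

(b) By Markov's inequality the failure probability is at most $c$. Also $(1-\eps)^m=(1+1/m)^{-m}\ge1/e$. So $\gamma=\ln(1/(ec))$ works.

(c) Put $\ell=2(C+1)/(1-c)$ and $\delta=e^{-\ell}$. Put $m=\lceil(C+c\ell)/\eps_0\rceil$ and $\eps=(C+c\ell)/m\le\eps_0$. Then
\[
-m\ln(1-\eps)\le\frac{m\eps}{1-\eps}\le\frac{2(C+c\ell)}{1+c}\le\ell-1,
\]
so $\gamma=1$ works. The query bounds follow from Theorem~\ref{thm:main}, since $m\eps\le1$ in (a) and (b), and $m\eps=O(C)$ in~(c).
\end{proof}

Case (a) covers the setting of \citet{awasthi}, whose proof uses $K=m^\beta$, $\eps=e^{-K}$, and $\delta=1/K$ for large $m$. With those parameters \clipift has error at most $e^{-m^\beta}$ and makes $\widetilde O(m^{1+\beta}(1+F))$ queries. Theorem~\ref{thm:threshold} will show that the constants $1/e$ in (b) and $1$ in (c) cannot be raised.

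\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use two Chernoff bounds for a binomial variable $X$ with mean $\mu$:
\begin{equation}\label{eq:chernoff}
\Pr[X\le\mu/2]\le e^{-\mu/8},\qquad\text{and}\qquad\Pr[X\ge k]\le2^{-k}e^{\mu}\le e^{-k/6}\ \text{ if }\mu\le k/2 .
\end{equation}
The first lemma describes the quantile routine.

\begin{lemma}[Quantiles]\label{lem:quant}
Suppose $G(y)=\Pr[Y\le y]$ is continuous on $[0,\infty)$ and $G(0)=0$. Let $\rho\in(0,1/2]$, $k\ge1$, and $y^*=\Quant(Y;\rho,k)$. With probability at least $1-2e^{-k/6}$, both of the following hold:
(i) $G(y)<\rho$ for every finite $y\le y^*$;
(ii) if $y^*<\infty$, then $G(y^*)\ge\rho/5$.
\end{lemma}

\begin{proof}
Let $M=\lceil2k/\rho\rceil$. Realize the copies of $Y$ as $G^{-1}(U_i)$, where $U_1,\dots,U_M$ are independent uniforms, $G^{-1}(u)=\inf\{y:G(y)\ge u\}$, and $\inf\emptyset=\infty$. Then $y^*=G^{-1}(U_{(k)})$, where $U_{(k)}$ is the $k$th smallest uniform. By continuity, $G(y)\le U_{(k)}$ for every finite $y\le y^*$, and $G(y^*)=U_{(k)}$ if $y^*$ is finite. It therefore suffices that $\rho/5\le U_{(k)}<\rho$.

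The number of $U_i$ below $\rho$ has mean at least $2k$. The number below $\rho/5$ has mean at most $(2k+\rho)/5\le k/2$. By~\eqref{eq:chernoff}, the first number is at least $k$ and the second is less than $k$, except with probability $2e^{-k/6}$.
\end{proof}

The next three lemmas follow the bound $\hat p\le p_\tau/(1-\eps)$ through one round. Raising $\tau$ weakens it slightly. Fitting converts the weakened bound into a deficit of $\eps$. Clipping converts that deficit back into the original bound.

\begin{lemma}[Thinning]\label{lem:thin}
Suppose $\hat p\le p_\tau/(1-\eps)$. Let $h\ge0$, $a=\E_{\hat p}[e^{-hd}]$, and $\tilde p=\hat p\,e^{-hd}/a$. Then
\[
\frac{Z_{\tau+h}}{Z_\tau}\le1-\frac{1-a}{2},\qquad\text{and, if }a\ge1-\theta,\qquad\tilde p\le\frac{e^{\gamma/(2m)}}{1-\eps}\,p_{\tau+h}.
\]
\end{lemma}

\begin{proof}
The function $p_\tau-(1-\eps)\hat p$ is nonnegative and has integral $\eps$. Since $e^{-hd}\le1$,
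\[
z:=\frac{Z_{\tau+h}}{Z_\tau}=\int p_\tau e^{-hd}\le(1-\eps)a+\eps=1-(1-\eps)(1-a).
\]
As $\eps\le1/2$, this gives the first claim. Next, $p_\tau e^{-hd}=z\,p_{\tau+h}$, so
\[
\tilde p\le\frac{z}{a}\cdot\frac{p_{\tau+h}}{1-\eps}\le\Bigl(1+\eps\,\frac{1-a}{a}\Bigr)\frac{p_{\tau+h}}{1-\eps}.
\]
If $a\ge1-\theta\ge1/2$, the factor in parentheses is at most $1+2\eps\theta\le e^{2\eps\theta}$. Finally, $2\eps\theta\le\gamma/(2m)$ by the choice of $\theta$.
\end{proof}

\begin{lemma}[Fitting]\label{lem:fit}
Let $\tau\in[0,T]$, and let $\tilde p$ be a density with $\tilde p\le e^{\gamma/(2m)}p_\tau/(1-\eps)$. Let $q$ be the average of $R\ge6k/\gamma$ models, fitted by $\cA(\tau;\cdot)$ to independent batches of $m$ independent samples from $\tilde p$. Then $\cE_{\bar K}(p_\tau\|q)\le\eps$ with probability at least $1-e^{-k/6}$.
\end{lemma}

\begin{proof}
Call a model $q_j$ \emph{good} if $\cE_K(p_\tau\|q_j)\le\eps$. Let $\psi(s_1,\dots,s_m)$ be the probability that the model fitted to $s_1,\dots,s_m$ is not good. By Assumption~\ref{ass:weak},
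\[
\int\psi\,\tilde p^{\otimes m}\le\frac{e^{\gamma/2}}{(1-\eps)^m}\int\psi\,p_\tau^{\otimes m}\le e^{-\gamma/2}.
\]
So the models are good independently, each with probability at least $1-e^{-\gamma/2}\ge\gamma/3$. By~\eqref{eq:chernoff}, the set $J$ of good indices has size at least $\gamma R/6$, except with probability $e^{-\gamma R/24}\le e^{-k/6}$. In that case
\[
\bar Kq=\frac{6K}{\gamma R}\sum_{j=1}^Rq_j\ge\frac K{|J|}\sum_{j\in J}q_j .
\]
Since $x\mapsto x_+$ is increasing and convex, $\cE_{\bar K}(p_\tau\|q)\le\frac1{|J|}\sum_{j\in J}\cE_K(p_\tau\|q_j)\le\eps$.
\end{proof}

\begin{lemma}[Clipping]\label{lem:clip}
Suppose $\cE_{\bar K}(p_\tau\|q)\le\eps$, and choose $\lambda$ as in Step~4. With probability at least $1-2e^{-k/6}$, the value $\lambda$ is finite and $\Clip(\tau,q,\lambda)$ satisfies
\begin{equation}\label{eq:inv}
\alpha(\lambda)\ge\frac1{10\bar K}\qquad\text{and}\qquad\hat p\le\frac{p_\tau}{1-\eps}.
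\end{equation}
\end{lemma}

\begin{proof}
The distribution function of $Uq(s)/w_\tau(s)$ is $y\mapsto\alpha(y)$, which is continuous and vanishes at $0$. Assume the conclusions of Lemma~\ref{lem:quant} with $\rho=1/(2\bar K)$. At $\lambda_0=1/(\bar KZ_\tau)$ we have
\[
\alpha(\lambda_0)=\frac1{\bar K}\int\min(\bar Kq,p_\tau)\ge\frac{1-\eps}{\bar K}\ge\rho .
\]
So (i) forces $\lambda<\lambda_0$, and (ii) gives $\alpha(\lambda)\ge1/(10\bar K)$. Let $t=\lambda Z_\tau$, so that $1/t>\bar K$. Then
\[
\alpha(\lambda)=t\int\min(q/t,p_\tau)\ge t(1-\eps),\qquad\text{and so}\qquad\hat p\le\frac{t\,p_\tau}{\alpha(\lambda)}\le\frac{p_\tau}{1-\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We maintain~\eqref{eq:inv} as an invariant. It holds initially, because $\Clip(0,\cL,1)$ accepts every draw and outputs $p_0$. Condition on any history for which it holds at the start of round $r$, and let $\tau$ be the temperature at that time.

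\emph{The invariant is preserved.} The variable $\xi/d(s)$ in Step~1 has the continuous distribution function $y\mapsto1-\E_{\hat p}[e^{-yd}]$. By Lemma~\ref{lem:quant}, except with probability $2e^{-k/6}$, the number $a=\E_{\hat p}[e^{-hd}]$ satisfies
\begin{equation}\label{eq:step}
a\ge1-\theta,\qquad\text{and}\qquad a\le1-\theta/5\ \text{ unless }\tau+h=T .
\end{equation}
Fix such an $h$. The points kept in Step~2 are independent samples from $\tilde p=\hat p\,e^{-hd}/a$. By Lemma~\ref{lem:thin}, this density meets the hypothesis of Lemma~\ref{lem:fit} at temperature $\tau+h$. Lemmas~\ref{lem:fit} and~\ref{lem:clip} then give~\eqref{eq:inv} at temperature $\tau+h$, except with probability $3e^{-k/6}$.

\emph{Queries in one round.} Step~1 needs $M_1=\lceil2k/\theta\rceil$ accepted points, and Step~2 needs $M_2=Rm$ kept points. By~\eqref{eq:inv} and~\eqref{eq:step}, each query in either step yields such a point with probability at least $1/(20\bar K)$. Since $M_i\ge k$, \eqref{eq:chernoff} shows that Step~$i\in\{1,2\}$ uses at most $\lceil40\bar KM_i\rceil$ queries, except with probability $e^{-k/6}$. Step~4 uses $\lceil4k\bar K\rceil$ queries. As $1/\theta\le4m/\gamma$, both $M_1$ and $M_2$ are $O(km/\gamma)$. So the round makes $O(Kmk/\gamma^2)$ queries and $R=O(k/\gamma)$ calls to $\cA$.

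\emph{All rounds.} The exceptional events of round $r$ have total probability at most $7e^{-k/6}\le\eta/(2r^2)$. Summing over the first round in which one occurs, we find that with probability at least $1-\eta$ none ever does. In that case, \eqref{eq:step} and Lemma~\ref{lem:thin} show that every round that does not reach $T$ multiplies $Z_\tau$ by at most $1-\theta/10$. Since $Z_0=1$ and $Z_\tau\ge e^{-F}$ for $\tau\le T$, there are at most $1+10F/\theta=O(\Lambda)$ rounds. Hence $k=O(\ln(2\Lambda/\eta))$ throughout, which gives the stated counts.

At termination, \eqref{eq:inv} holds with $\tau=T$. A sample therefore takes at most $10\bar K=60K/\gamma$ queries in expectation. Also $\hat p-p_T\le\eps\hat p$, so $\tv(\hat p,p_T)=\int(\hat p-p_T)_+\le\eps$.
\end{proof}

\section{Optimality of the Threshold and of the Sample Complexity}\label{sec:lower}

Our lower bounds apply to arbitrary randomized algorithms. An algorithm knows the prior, the learner, and a finite family containing the cost, and it may run the learner for free. It \emph{solves} the family with $Q$ queries if, on every member, it makes at most $Q$ queries and outputs a point whose law is within total variation $1/3$ of $p_T$.

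Theorem~\ref{thm:main} provides such an algorithm whenever $\eps\le1/4$. Take $\eta=1/24$, cut off \clipift at its query bound for the largest $F$ in the family, and allow $1440K/\gamma$ further queries for the output sample. By Markov's inequality, the total error is at most $1/4+1/24+1/24$.

We rely on the standard bound for unstructured search.

\begin{lemma}\label{lem:search}
Let $W_1,\dots,W_N$ be disjoint sets, and let each cost $d_i$ agree with a common function $d_0$ outside $W_i$. For any algorithm that makes at most $Q$ queries, there is an $i$ such that its output on $d_i$ lies in $W_i$ with probability at most $(Q+1)/N$.
\end{lemma}

\begin{proof}
Fix the random bits and run the algorithm on $d_0$ for at most $Q$ queries. Its queries and its output, if any, meet at most $Q+1$ of the sets. For every other $i$, the run on $d_i$ is identical and does not output a point of $W_i$. Now average over the random bits and over $i$.
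\end{proof}

In the rest of this section $S$ is finite and $D=1$. The cost $d_i$ is $0$ at the point $i$, called the \emph{needle}, and $1$ elsewhere. For this cost $Z_\tau\ge e^{-\tau}$, and
\begin{equation}\label{eq:needle}
\frac{p_\tau(i)}{1-p_\tau(i)}=e^{\tau}\,\frac{\cL(i)}{1-\cL(i)},\qquad p_\tau(s)\le\cL(s)\ \text{ for }s\ne i .
\end{equation}
Suppose there are $N$ such costs, each with $p_T(i)\ge1/2$. An algorithm that solves the family must output the needle with probability at least $1/6$. By Lemma~\ref{lem:search}, it needs $Q\ge N/6-1$.

\subsection{Exponential Hardness at the Threshold}

\begin{theorem}\label{thm:threshold}
For every $T\ge1$ there are a prior, a learner, and a family of costs with values in $\{0,1\}$ that cannot be solved with fewer than $\lfloor e^T\rfloor/6-1$ queries, yet satisfy the following for every cost in the family and all $\tau\in[0,T]$, $m\ge1$, and $\eps\in[0,1)$.
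\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The model $q$ fitted to $m$ samples from any $\hat p$ satisfies $\Pr_{p_\tau}[p_\tau>2mq]\le\tv(\hat p,p_\tau)+\eps$, except with probability at most $(1-\eps)^m$.
\item If $\hat p=p_\tau$, then $\E[\cE_{2m}(p_\tau\|q)]\le1/(em)$. Also, for every $\delta\in(0,1)$, the deficit exceeds $\ln(1/\delta)/m$ with probability at most $\delta$.
\end{enumerate}
\end{theorem}

Thus margin zero is not enough, even if it holds for all $m$ and $\eps$ at once, and in the robust form~\eqref{eq:old}. Rejection sampling from the prior solves the family with $O(e^T)$ queries, so this learner saves at most a constant factor.

\begin{proof}
Let $\cL$ be uniform on $N=\lfloor e^T\rfloor$ points, each of which may be the needle. By~\eqref{eq:needle}, $p_T(i)\ge1/2$, which gives the query bound. The learner returns the equal mixture of $\cL$ and the empirical distribution of its sample.

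By~\eqref{eq:needle}, $p_\tau(s)\le2q(s)$ for $s\ne i$. If the needle is in the sample, then $2mq(i)\ge1$. So, with $x=p_\tau(i)$, the mass of $\{p_\tau>2mq\}$ is zero when the needle is seen and at most $x$ otherwise.

For (a), there is nothing to prove if $x\le\tv(\hat p,p_\tau)+\eps$. Otherwise $\hat p(i)>\eps$, and the needle is missed with probability at most $(1-\eps)^m$. For (b), the expected deficit is at most $xe^{-mx}\le1/(em)$. The tail bound follows from (a) and $(1-\eps)^m\le e^{-m\eps}$.
\end{proof}

\subsection{A Matching Bound below the Threshold}

To gain a positive margin, a learner has to cover an unseen needle occasionally. We show that it can do so while revealing very little. It need only act during the short range of temperatures in which the mass of the needle is just above $\eps$. It need only supply the excess over $\eps$, and only with probability about $\gamma$. Each of these three savings costs the algorithm a factor of up to $1/\gamma$.

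\begin{theorem}\label{thm:tight}
Let $K\ge3$, $m\ge1$, $\eps\in[0,1/4]$, $0<\gamma\le m/4$, and $T>0$. Set $\delta=e^{-\gamma}(1-\eps)^m$ and
\[
N=\left\lfloor\min\left\{\frac{KmT}{1000\,\gamma}\Bigl(1+\frac1\gamma\Bigr)\Bigl(1+\frac{m\eps}{\gamma}\Bigr),\ \ \frac{(1-e^{-\gamma})\,\delta}{m}\,e^{T/2}\right\}\right\rfloor ,
\]
and suppose $N\ge1$. There are a prior, a learner, and a family of costs with values in $\{0,1\}$, each satisfying Assumption~\ref{ass:weak} with parameters $(K,m,\eps,\gamma)$, that cannot be solved with fewer than $N/6-1$ queries.
\end{theorem}

\begin{proof}
\emph{The instances.} Let $\varphi(t)=1/(1+e^{-t})$ and $S=\{0,1,\dots,N\}$. For $1\le j\le N$, put
\[
t_j=\frac T2+\frac{jT}{2N},\qquad\cL(j)=\varphi(-t_j)\le e^{-T/2}.
\]
These masses sum to less than $1$, and the rest of the prior is placed on $0$. The needle is some $i\in\{1,\dots,N\}$. By~\eqref{eq:needle}, $p_\tau(i)=\varphi(\tau-t_i)$. As $t_i\le T$, we have $p_T(i)\ge1/2$, and the query bound follows. It remains to construct the learner.

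\emph{The learner.} Let $\omega=2\gamma/m\le1/2$ and $b=\max\{1,\lfloor1/(2\gamma)\rfloor\}$. Then
\begin{equation}\label{eq:b}
(1-\eps-\omega)^m\le e^{-2\gamma}(1-\eps)^m,\qquad1-\frac1b\le e^{-2\gamma},\qquad1+\frac1\gamma\le2b+3\le5b .
\end{equation}
Define $f(t)=\varphi(t)-\eps$ if $\eps<\varphi(t)<\eps+\omega$, and $f(t)=0$ otherwise. At temperature $\tau$, the learner picks a uniformly random residue class modulo $b$, and lets $J$ be the set of indices in $\{1,\dots,N\}$ that lie in this class. It forms the distribution $g$ that has $g(j)=3f(\tau-t_j)/K$ for $j\in J$ and its remaining mass on $0$. It returns
\[
q=\tfrac13\bigl(\cL+\mathbf 1_{\{y\}}+g\bigr),
\]
where $y$ is the first nonzero point in its sample, or $y=0$ if there is none.

We check that $g$ is a distribution. Substituting $x=\varphi(t)$ and using $\eps+\omega\le3/4$,
\[
\int_{\R}f(t)\,dt=\int_\eps^{\eps+\omega}\frac{x-\eps}{x(1-x)}\,dx\le\frac{4\omega^2}{\eps+\omega}\le\frac{16\gamma}{m\,(1+m\eps/\gamma)} .
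\]
The points $\tau-t_j$ for $j\in J$ are spaced $\Delta=bT/(2N)$ apart. The function $f$ is at most $\omega$, nondecreasing up to some point, and zero from there on. So each nonzero term $f(\tau-t_j)$, except the one with the largest argument, is at most the average of $f$ over $[\tau-t_j,\tau-t_j+\Delta]$. Using the bound on $N$ and~\eqref{eq:b}, we get
\[
\sum_{j\in J}f(\tau-t_j)\le\omega+\frac1\Delta\int_\R f\le\frac12+\frac{32N\gamma}{bTm\,(1+m\eps/\gamma)}\le\frac K6+\frac{160K}{1000}\le\frac K3,
\]
as required.

\emph{The failure probability.} Fix the needle $i$ and the temperature $\tau$, and let $x=p_\tau(i)$. Since $Kq\ge\cL$, \eqref{eq:needle} shows that the deficit equals $(x-Kq(i))_+$. The same equation shows that the sample contains a point outside $\{0,i\}$ with probability at most $mNe^{-T/2}\le(1-e^{-\gamma})\delta$. If the sample lies in $\{0,i\}$ and contains $i$, then $y=i$ and the deficit is zero.

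It remains to bound the probability that the sample is all zeros and the deficit exceeds $\eps$. There are three cases.
\begin{itemize}[itemsep=2pt]
\item If $x\le\eps$, the deficit never exceeds $\eps$.
\item If $x\ge\eps+\omega$, the sample misses $i$ with probability at most $(1-\eps-\omega)^m$.
\item If $\eps<x<\eps+\omega$, then $i\in J$ implies $Kq(i)\ge x-\eps$. So failure requires that the sample miss $i$ and, independently, that $i\notin J$. This has probability at most $(1-\eps)^m(1-1/b)$.
\end{itemize}
By~\eqref{eq:b}, the probability is at most $e^{-2\gamma}(1-\eps)^m=e^{-\gamma}\delta$ in each case. The total failure probability is therefore at most $\delta$.
\end{proof}

\noindent{\bf Remarks.}
If $K$, $m$, $1/\gamma$, and $1/\delta$ are $e^{o(T)}$, the first term in the definition of $N$ is the smaller one for large $T$. These instances have $F\le T$. So for $\gamma\le1/4$, Theorems~\ref{thm:main} and~\ref{thm:tight} differ by a factor of $O(\ln(2\Lambda))$. For larger margins the gap grows by at most $O(1+\gamma^2)$, and $\gamma\le\ln(1/\delta)$.

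The case $\eps=0$ is of separate interest. It shows that $\Omega(KmTD/\ln(1/\delta))$ queries are needed even for a learner that achieves $p_\tau\le Kq$ \emph{everywhere} with probability $1-\delta$. We note that the learner in Theorem~\ref{thm:tight} uses the temperature, as does the Gaussian learner of \citet{awasthi}. The learner in Theorem~\ref{thm:threshold} does not.

\subsection{Optimality of the Error}

\begin{proposition}\label{prop:accuracy}
For $\eps\in(0,1/2]$ and $T>0$, there are a prior, a learner, and a family of costs with values in $\{0,1\}$ for which $\cE_1(p_\tau\|q)\le\eps$ always holds, and on some member of which any given $Q$-query algorithm has total variation error at least $\eps\,(1-(2Q+3)e^{-T})$.
\end{proposition}

\begin{proof}
Let $\cL$ be uniform on $N=\lceil e^T(1-\eps)/\eps\rceil+1\ge e^T/(2\eps)$ possible needles, and let the learner return $\cL$. Then $p_T(i)=e^T/(e^T+N-1)$ lies between $\eps(1-e^{-T})$ and $\eps$. By~\eqref{eq:needle}, the deficit is at most $p_\tau(i)\le p_T(i)\le\eps$. By Lemma~\ref{lem:search}, some needle is output with probability at most $2\eps(Q+1)e^{-T}$.
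\end{proof}

\section{Sample Complexity for Non-Convex Costs with a Quadratic Envelope}\label{sec:nonconvex}

\citet{awasthi} treat the following setting with a separate algorithm and analysis, since the cost is unbounded. Theorem~\ref{thm:main} applies to it directly.

The prior is $\cL=\cN(x_0,\mu_0^{-1}I_n)$ on $\R^n$. For an unknown point $x^*$, the cost satisfies
\[
\tfrac{\mu_d}2\|x-x^*\|^2\le d(x)\le\tfrac{L_d}2\|x-x^*\|^2 .
\]
In particular, the minimum value is normalized to zero. Let
\[
\mu_\tau=\mu_0+\tau\mu_d,\qquad\kappa=\max\{2,L_d/\mu_d\},\qquad E_0=\tfrac{\mu_0}2\|x_0-x^*\|^2,\qquad B=\kappa^{n/2}e^{E_0}.
\]
As in their work, the curvature bounds and $B$ are known, and any upper bound on $B$ may be used in its place. Their query bound is $\widetilde O(\log T)$ times a factor of at least $2^{n/2}e^{2n}B^7$. We borrow their idea of fitting an over-dispersed Gaussian. Because a constant success probability is now enough, a single sample suffices to center it.

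\begin{theorem}\label{thm:quad}
Let $v=3+4\ln(eB)/n$ and $K=B\,(ev)^{n/2}$. The learner $\cA(\tau;s)=\cN(s,v\mu_\tau^{-1}I_n)$ satisfies Assumption~\ref{ass:weak} with this $K$ and with $m=1$, $\eps=0$, $\gamma=1$. Consequently, with probability at least $1-\eta$, \clipift returns an exact sampler for $p_T$ after
\[
O\Bigl(K(1+F)\ln\frac{2+F}\eta\Bigr)\ \text{queries},\qquad\text{where}\quad F\le E_0+\frac n2\ln\Bigl(1+\frac{TL_d}{\mu_0}\Bigr).
\]
\end{theorem}

\begin{proof}
We first recall the target envelope lemma of \citet{awasthi}. Let $L_\tau=\mu_0+\tau L_d$, $\bar x_\tau=(\mu_0x_0+\tau\mu_dx^*)/\mu_\tau$, and $g_\tau=\cN(\bar x_\tau,\mu_\tau^{-1}I_n)$. Completing the square with the lower and the upper quadratic, respectively, gives
\[
w_\tau\le(\mu_0/\mu_\tau)^{n/2}\,g_\tau,\qquad Z_\tau\ge(\mu_0/L_\tau)^{n/2}e^{-E_0\tau L_d/L_\tau}\ge(\mu_0/L_\tau)^{n/2}e^{-E_0}.
\]
The second inequality gives the bound on $F$. Since $L_\tau/\mu_\tau\le\kappa$, the two together give $p_\tau\le Bg_\tau$.

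Now let $s\sim p_\tau$ and $z=\sqrt{\mu_\tau}\,(s-\bar x_\tau)$. A standard Gaussian vector has norm above $\sqrt n+t$ with probability at most $e^{-t^2/2}$. Take $t=\sqrt{2\ln(eB)}$ and use $p_\tau\le Bg_\tau$. With probability at least $1-1/e$, we get $\|z\|^2\le2n+4\ln(eB)=n(v-1)$. In that case the fitted model $q$ satisfies
\[
\sup_x\frac{g_\tau(x)}{q(x)}=v^{n/2}\sup_y\exp\Bigl(\frac{\|y-z\|^2}{2v}-\frac{\|y\|^2}2\Bigr)=v^{n/2}\exp\Bigl(\frac{\|z\|^2}{2(v-1)}\Bigr)\le(ev)^{n/2}.
\]
Hence $p_\tau\le Kq$ everywhere, and Theorem~\ref{thm:main} applies.
\end{proof}

\noindent{\bf Remarks.}
The inequality $1+u\le e^u$ gives $K\le2(3e)^{n/2}B^{5/3}$ in every dimension. For fixed $n$, we have $K=B\cdot\mathrm{polylog}(B)$. By~\eqref{eq:opt}, expected cost $\zeta$ is reached with $\widetilde O(\log(1/\zeta))$ queries when the other parameters are fixed. For optimization alone, this dependence on $\zeta$ was already attained by space partitioning \citep{munos}.

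A standard packing argument shows that the exponent of $B$ cannot be below one. Take $\mu_0=\mu_d=1$, $x_0=0$, and $L_d=\kappa\ge2$. For $\|u\|\le1$, let $d_u(x)=\frac12\min\{\kappa\|x-u\|^2,(\|x\|+1)^2\}$. This cost obeys the envelope with $x^*=u$, and $B\le\sqrt e\,\kappa^{n/2}$. Outside the open ball of radius $\varrho=2/(\sqrt\kappa-1)$ about $u$, it equals $\frac12(\|x\|+1)^2\ge\frac12$. The unit ball contains at least $(2\varrho)^{-n}$ centers whose balls are disjoint. By Lemma~\ref{lem:search}, for fixed $n$ and large $\kappa$, finding a point of cost below $1/2$ with constant probability takes $\Omega(B)$ queries.

\section{Theoretical Evidence for Weak Coarse Learnability}\label{sec:evidence}

Every coarse learner in the sense of \citet{awasthi} satisfies Assumption~\ref{ass:weak}, by Corollary~\ref{cor:rates}(a). We give two further examples, one misspecified and one realizable. Neither assumes exponential tails.

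\subsection{Gaussian Models for Heavy-Tailed Targets}

\begin{proposition}\label{prop:heavy}
Suppose each $p_\tau$ is a density on $\R$ with finite standard deviation $\sigma_\tau$, and $\sup p_\tau\le A/\sigma_\tau$ for a known $A\ge1$. Let $0<\eps\le1/16$. The learner that maps $(s_1,s_2)$ to $\cN(s_1,\hat\sigma^2)$, where $\hat\sigma=16A|s_1-s_2|/\sqrt\eps$, satisfies Assumption~\ref{ass:weak} with $m=2$, $\gamma=1$, and $K=2400A^2/\sqrt\eps$.
\end{proposition}

\begin{proof}
Let $\mu$ and $\sigma$ be the mean and standard deviation of $p_\tau$. By Chebyshev's inequality, both samples are within $4\sigma$ of $\mu$, except with probability $1/8$. By the density bound, $|s_1-s_2|\ge\sigma/(16A)$, except with probability $1/8$. The total failure probability is at most $1/4\le e^{-1}(1-\eps)^2$.

When neither exception occurs, $\sigma/\sqrt\eps\le\hat\sigma\le128A\sigma/\sqrt\eps$. The interval $|x-\mu|\le\sigma/\sqrt\eps$ has mass at least $1-\eps$ under $p_\tau$. On this interval $|x-s_1|\le2\sigma/\sqrt\eps\le2\hat\sigma$. Therefore $p_\tau(x)/q(x)\le(A/\sigma)\sqrt{2\pi}\,e^2\hat\sigma\le K$ there.
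\end{proof}

So Gaussian models reach error $\eps$ with $\widetilde O(A^2(1+F)/\sqrt\eps)$ queries. In contrast, if some $p_\tau$ is a Student distribution, then no learner that outputs Gaussians satisfies the earlier assumption. That assumption would give, for one fixed $K$, Gaussians $q_j$ with $\cE_K(p_\tau\|q_j)\to0$. Their means and log-variances must stay bounded, since otherwise $\int\min(p_\tau,Kq_j)\to0$ along a subsequence. A limit point would then be a Gaussian $q$ with $p_\tau\le Kq$, which polynomial tails rule out.

\subsection{Maximum Likelihood in the Realizable Setting}

Let $H(p,q)=1-\int\sqrt{pq}$ be the squared Hellinger distance. Wherever $p>4q$ we have $p\le4(\sqrt p-\sqrt q)^2$. So $\cE_4(p\|q)\le8H(p,q)$ for every pair of distributions. Any improvement of the exponent in this inequality puts maximum likelihood on the good side of the threshold.

\begin{proposition}\label{prop:mle}
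Suppose each $p_\tau$ lies in a known family $\mathcal P_\tau$ of at most $P$ densities. Suppose there are $A,\nu>0$ such that $\cE_K(p_\tau\|q)\le A\,H(p_\tau,q)^{1+\nu}$ for all $\tau$ and all $q\in\mathcal P_\tau$. Let $\eps\in(0,1/2]$ satisfy $3A(3\eps)^\nu\le1$. Then maximum likelihood over $\mathcal P_\tau$ satisfies Assumption~\ref{ass:weak} with $m=\lceil\ln(eP)/\eps\rceil$ and $\gamma=1$.
\end{proposition}

\begin{proof}
By the hypothesis and the choice of $\eps$, any $q\in\mathcal P_\tau$ with deficit above $\eps$ has $H(p_\tau,q)>3\eps$. Apply Markov's inequality to $\prod_i\sqrt{q(s_i)/p_\tau(s_i)}$. It shows that the likelihood of such a $q$ reaches that of $p_\tau$ with probability at most $(1-H(p_\tau,q))^m\le e^{-3m\eps}$. By a union bound, the failure probability is at most $Pe^{-3m\eps}\le e^{-1}e^{-2m\eps}\le e^{-1}(1-\eps)^m$.
\end{proof}

\section{Conclusion}

A coverage guarantee supports efficient MBO as soon as it improves by a noticeable margin on the missing-mass bound $(1-\eps)^m$, and the bound itself is not enough. Near this threshold, the sample complexity is determined up to one logarithmic factor. We do not know whether that factor can be removed. Nor do we know whether learners that ignore the temperature admit a sublinear dependence on $F$; the threshold is the same for them, but Theorem~\ref{thm:tight} does not apply. Finally, our algorithm still evaluates model likelihoods, and whether trained language models have a positive margin on natural tasks remains open.

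\end{document}
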